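\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{claimo}{Claim}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{rmk}{Remark}
\renewcommand{\qedsymbol}{$\diamondsuit$}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\He}{He}
\newcommand{\smin}{\underline{\sigma}}

\begin{document}

\title{Limits of boundary stabilization of coupled beams by velocity and shear-rate feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A system of $n$ Euler--Bernoulli beams with tip masses is considered, under a boundary feedback of tip velocities and shear rates whose shear-rate gain is invertible. Cristofaro and Ferrante gave a matrix inequality that is sufficient for exponential stability. For every plant whose beams are actually coupled at the tip, we determine exactly when stabilizing gains exist: either the coupling matrix has positive determinant, or the stiffnesses satisfy a Diophantine non-resonance condition. For coupled plants with negative determinant, the stabilizable stiffnesses have measure zero if $n=2$ and full measure if $n\geq3$, and no finite system of polynomial matrix inequalities certifies more than a null set of them. For two beams and negative determinant, the decay rate never exceeds half the asymptotic distance between the natural frequencies of the beams, and the factor one half is optimal.
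\end{abstract}

\section{Introduction}

Flexible arms carrying a payload are commonly modeled by fourth order partial differential equations with dynamic boundary conditions. When several arms interact at their tips, the feedback gains become matrices, and stability is usually certified by a Lyapunov functional and a matrix inequality. If the inequality is infeasible, one would like to know whether the functional or the control law is to blame. This calls for conditions that are necessary as well as sufficient.

For beams without a tip mass, exponential stabilization by velocity feedback goes back to \cite{chen}. With a tip body, velocity feedback does not give uniform decay \cite{littman}, and higher order feedback terms were used to recover it in \cite{rao,conrad}; see also the spectral analysis in \cite{guo}. Later work includes dissipative chains of beams \cite{augner}, dynamic controllers \cite{fkirine} and sharp resolvent estimates \cite{zhou}. Cristofaro and Ferrante \cite{CF} applied the law of \cite{conrad} to $n$ beams whose shear forces act on the tip masses through an arbitrary invertible matrix $F$. They proved exponential stability when the gains satisfy a matrix inequality, and left the design of the gains for future work.

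The present paper finds the exact reach of that control law on coupled plants. Stabilizing gains exist if and only if $\det F>0$ or the beams have no common asymptotic resonance (Theorem~\ref{th:main}). The inequality of \cite{CF} forces $\det F>0$. When $\det F<0$, three or more coupled beams can still be stabilized for almost all stiffnesses, but every stabilizing controller is destroyed by arbitrarily small changes of the stiffnesses. Hence no refinement of the matrix inequality can cover more than a null set of them (Corollary~\ref{co:size}). For two beams with $\det F<0$, we also obtain a sharp bound on the decay rate, valid for all gains (Theorem~\ref{th:rate}).

The closest earlier idea known to us is the odd number limitation for state derivative feedback in finite dimensions, where a parity condition is linked to the fragility of the closed loop \cite{michiels}. Our determinant argument is of that type. Dependence of stability on arithmetic properties is classical for difference equations \cite{hale}, and Diophantine conditions arise in pointwise and simultaneous control of beams \cite{ammari,avdonin}. In those control problems there are few actuators, whereas here every beam has its own. We are not aware of earlier necessary conditions for the existence of gains in the setting of \cite{CF}.

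Section~\ref{sec:model} describes the model. Section~\ref{sec:main} proves well-posedness for all gains and characterizes stabilizability. Section~\ref{sec:limits} deals with robustness and decay rates. Examples and conclusions are in Sections~\ref{sec:examples} and~\ref{sec:concl}.

\section{Model and setup}\label{sec:model}

The plant of \cite{CF} is
\begin{equation}\label{eq:plant}
\begin{gathered}
u_{tt}=-\Lambda u_{xxxx},\quad x\in(0,1),\qquad u(0,t)=u_x(0,t)=u_{xx}(1,t)=0,\\
Mu_{tt}(1,t)=Fu_{xxx}(1,t)+w(t),
\end{gathered}
\end{equation}
where $\Lambda=\diag(\lambda_1,\dots,\lambda_n)\succ0$, $M=M^T\succ0$ and $F$ are real $n\times n$ matrices, and $\det F\neq0$. We put $N=M^{-1}F$ and call the plant \emph{coupled} if $N$ is not diagonal. Otherwise the uncontrolled plant consists of $n$ independent beams. The control law is
\begin{equation}\label{eq:law}
w(t)=-Ku_t(1,t)+Du_{xxxt}(1,t),\qquad K,D\in\mathbb R^{n\times n},\quad\det D\neq0 .
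\end{equation}
Throughout, \emph{gains} means a pair $(K,D)$ as in \eqref{eq:law}. Let us set
\[
G=D^{-1}M,\qquad R=D^{-1}F=GN,\qquad E=D^{-1}K-RG .
\]
Every real pair $(G,E)$ with $\det G\ne0$ is obtained from exactly one pair of gains, namely
\begin{equation}\label{eq:gains}
D=MG^{-1},\qquad K=FG+MG^{-1}E .
\end{equation}
In terms of $\xi=u_{xxx}(1,t)-Gu_t(1,t)$, the controlled tip equation reads $\dot\xi=-R\xi+Eu_t(1,t)$.

All spaces are complexified. Let $\mathcal V=\{u\in H^2((0,1);\mathbb C^n):u(0)=u_x(0)=0\}$. On $\mathcal X=\mathcal V\times L^2((0,1);\mathbb C^n)$, with elements $z=(u,v)$, define
\begin{gather*}
\|z\|^2=\int_0^1\big(|u_{xx}|^2+v^*\Lambda^{-1}v\big)dx,\qquad \mathcal Lz=(v,-\Lambda u_{xxxx}),\\
\mathcal D(\mathcal L)=\{(u,v):u\in H^4\cap\mathcal V,\ v\in\mathcal V,\ u_{xx}(1)=0\}.
\end{gather*}
For $z\in\mathcal D(\mathcal L)$ we always write
\[
a=v(1),\qquad q=u_{xxx}(1).
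\]
The closed loop is $y_t=\mathcal Ay$ on $\mathcal H=\mathcal X\times\mathbb C^n$, where
\[
\mathcal A(z,\xi)=(\mathcal Lz,\,Ea-R\xi),\qquad
\mathcal D(\mathcal A)=\{(z,\xi):z\in\mathcal D(\mathcal L),\ q=Ga+\xi\}.
\]
We show below that $\mathcal A$ generates a semigroup $\mathcal T(t)$. Its \emph{decay rate} is
\[
\delta(K,D)=-\lim_{t\to\infty}t^{-1}\log\|\mathcal T(t)\|,
\]
and the plant is \emph{stabilizable} if $\delta(K,D)>0$ for some gains.

Let us recall the standard facts on the clamped-free beam. Its $L^2$-normalized modes satisfy $\phi_m''''=\beta_m^4\phi_m$ and $\phi_m(1)^2=4$. Here $\beta_1=1.875\ldots<\beta_2<\cdots$ are the positive roots of $1+\cos\beta\cosh\beta=0$, and
\begin{equation}\label{eq:beta}
\beta_m=\frac\pi2(2m-1)+O(e^{-\pi m}).
\end{equation}
The frequencies of the $j$-th beam form the set $\Sigma_j$ of the numbers $\omega_{j,\pm m}=\pm\sqrt{\lambda_j}\,\beta_m^2$, $m\geq1$. The restriction of $\mathcal L$ to $\{q=0\}$ is skew-adjoint with spectrum $i\Sigma$, where $\Sigma=\bigcup_j\Sigma_j$. The key quantity is
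\begin{equation}\label{eq:gamma}
\gamma(\Lambda)=\liminf_{\tau\to+\infty}\ \max_{1\le j\le n}\dist(\tau,\Sigma_j)\in[0,\infty].
\end{equation}
We call $\Lambda$ \emph{resonant} if $\gamma(\Lambda)=0$. By \eqref{eq:beta}, this means that $\sqrt{\lambda_1}\,p_1^2-\sqrt{\lambda_j}\,p_j^2\to0$ for all $j$ along some sequence of $n$-tuples of \emph{odd} positive integers with $p_1\to\infty$. Equivalently, along such a sequence,
\begin{equation}\label{eq:dioph}
p_1|\alpha_jp_1-p_j|\to0,\qquad \alpha_j=(\lambda_1/\lambda_j)^{1/4},\quad j=2,\dots,n .
\end{equation}

We write $\He(X)=X+X^T$, and $\smin(X)$ for the smallest singular value. A matrix is \emph{positive stable} if all its eigenvalues have positive real part. The letters $c,C$ denote positive constants that may change from line to line.

\begin{rmk}[\it Parametrization of the gains]
The law displayed in \cite{CF} has $D=B^{-1}$, while the operator studied there corresponds to $D=B^{-1}F$, with auxiliary variable $\eta=-F\xi$. As $B$ ranges over the invertible matrices, both conventions give exactly the class \eqref{eq:law}.
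\end{rmk}

\section{Exponential stabilization}\label{sec:main}

Since all gains have to be examined, we first need well-posedness without a matrix inequality.

\begin{claimo}\label{cl:gen}
For all gains, $\mathcal A$ generates a strongly continuous semigroup on $\mathcal H$.
\end{claimo}

The proof rests on three lemmas, which are also used later. The first employs the multiplier $xu_x$, as in \cite{conrad,CF}. Let $\mathcal Q$ be the bounded self-adjoint operator on $\mathcal X$ with $\langle\mathcal Qz,z\rangle=\re\int_0^1x\,v^*\Lambda^{-1}u_x\,dx$.

\begin{lemma}\label{le:mult}
Every $z\in\mathcal D(\mathcal L)$ satisfies
\begin{align}
\re\langle\mathcal Lz,z\rangle&=-\re a^*q,\label{eq:en}\\
4\re\langle\mathcal Q\mathcal Lz,z\rangle&=a^*\Lambda^{-1}a-2\re u_x(1)^*q-\int_0^1\big(v^*\Lambda^{-1}v+3|u_{xx}|^2\big)dx.\label{eq:mu}
\end{align}
There is $C_0>0$, depending only on an upper bound for $\|\Lambda^{-1}\|$, such that
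\begin{equation}\label{eq:obs}
\|z\|^2\le C_0\big(\|(s-\mathcal L)z\|^2+|a|^2+|q|^2\big)\qquad\text{for all } s\in\mathbb C.
\end{equation}
\end{lemma}

\begin{proof}
Two integrations by parts give \eqref{eq:en}. Next, $2\re\langle\mathcal Q\mathcal Lz,z\rangle$ is the difference of the two integrals
\begin{align*}
\re\int_0^1xv^*\Lambda^{-1}v_x\,dx&=\tfrac12a^*\Lambda^{-1}a-\tfrac12\int_0^1v^*\Lambda^{-1}v\,dx,\\
\re\int_0^1xu_x^*u_{xxxx}\,dx&=\re u_x(1)^*q+\tfrac32\int_0^1|u_{xx}|^2dx,
\end{align*}
which proves \eqref{eq:mu}. Put $f=(s-\mathcal L)z$. By \eqref{eq:en}, $|\re s|\,\|z\|^2\le\|f\|\|z\|+|a||q|$. The left side of \eqref{eq:mu} equals $4(\re s)\langle\mathcal Qz,z\rangle-4\re\langle\mathcal Qf,z\rangle$, so its modulus is at most $C(\|f\|\|z\|+|a||q|)$. Since $|u_x(1)|\le\|z\|$, we obtain
\[
\|z\|^2\le C\big(|a|^2+|a||q|+(|q|+\|f\|)\|z\|\big),
\]
and Young's inequality gives \eqref{eq:obs}.
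\end{proof}

Define $Y=\diag(Y_j)$ and $\Pi=\diag(\Pi_j)$ by
\[
\Pi_j(s)=\prod_{m\geq1}\Big(1+\frac{s^2}{\omega_{j,m}^2}\Big),\qquad
Y_j(s)=2\lambda_j\frac{\Pi_j'(s)}{\Pi_j(s)}=\sum_{m\neq0}\frac{2\lambda_j}{s-i\omega_{j,m}} .
\]
Each $\Pi_j$ is even and entire of order $1/2$. Each $Y_j$ is odd, and $\re Y_j(s)$ has the sign of $\re s$. Let $\omega_j(s)$ denote a point of $\Sigma_j$ nearest to $\im s$.

\begin{lemma}\label{le:Y}
One has
\[
Y_j(s)=\frac{2\lambda_j}{s-i\omega_j(s)}+r_j(s),
\]
where $|r_j(s)|\le C\sqrt{\lambda_j}$ with an absolute constant $C$, and $r_j(s)\to0$ as $|s|\to\infty$.
\end{lemma}

\begin{proof}
Let $\omega_j(s)=\omega_{j,m}$. For $l\neq m$, \eqref{eq:beta} gives
\[
|s-i\omega_{j,l}|\geq\tfrac12|\omega_{j,l}-\omega_{j,m}|\geq c\sqrt{\lambda_j}\,|l-m|\,(|l|+|m|).
\]
Thus the term of $r_j$ with $l-m=k$ is bounded by $C\sqrt{\lambda_j}/k^2$. If $|s|\to\infty$, then $|m|+|\re s|\to\infty$, and this term tends to zero for each fixed $k$. Dominated convergence concludes the proof.
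\end{proof}

The spectrum of $\mathcal A$ is governed by
\[
\Phi(s)=(s+R)\big(I+GY(s)\big)+EY(s),\qquad \chi(s)=\det\big(\Phi(s)\Pi(s)\big).
\]
The function $\chi$ is entire of order at most $1/2$, and real on the real axis. Since $Y(0)=0$, and $Y(s)\to0$ as $s\to+\infty$ by Lemma~\ref{le:Y}, we have
\begin{equation}\label{eq:ends}
\chi(0)=\det R,\qquad \chi(s)\to+\infty\quad\text{as } s\to+\infty .
\end{equation}

\begin{lemma}\label{le:spec}
Let $s\notin i\Sigma$. For each $f\in\mathcal X$, the equation $(s-\mathcal L)z=f$ has a unique solution with prescribed $q$, and it satisfies $a=a_f-Y(s)q$, where $a_f$ is a bounded linear function of $f$. If $\chi(s)\neq0$, then $s$ is in the resolvent set of $\mathcal A$. Moreover, every zero of $\chi$ in $\mathbb C$ is an eigenvalue of $\mathcal A$.
\end{lemma}

\begin{proof}
Subtracting $((x^3/6-x^2/2)q,0)$ from $z$ reduces the equation to the skew-adjoint case $q=0$. This gives existence, uniqueness and continuous dependence on $(f,q)$. If $f=0$, then $v=su$, and testing against $\phi_m$ yields
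\[
(s^2+\omega_{j,m}^2)\int_0^1u_j\phi_m\,dx=-\lambda_j\phi_m(1)q_j .
\]
The modal expansion of $u_j$ converges in $H^2$, so it can be evaluated at $x=1$. The result is $a=-Y(s)q$.

Consequently $(s-\mathcal A)(z,\xi)=(f,h)$ reduces to $\xi=q-Ga$ and
\[
\Phi(s)q=h+\big((s+R)G+E\big)a_f,
\]
which is uniquely solvable when $\chi(s)\neq0$.

Finally, let $s\in\mathbb C$ and $(\Phi\Pi)(s)\psi=0$ with $\psi\neq0$. There is $z\in\ker(s-\mathcal L)$ with $q=\Pi(s)\psi$ and $a=-2\Lambda\Pi'(s)\psi$. Indeed, its $j$-th component is given by the computation above if $\Pi_j(s)\neq0$, and is a multiple of the appropriate $(\phi_m,s\phi_m)$ otherwise. The zeros of $\Pi_j$ are simple, so $z\neq0$. Then $(z,q-Ga)$ is an eigenvector of $\mathcal A$ for $s$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:gen}]
Put $c_1=4\|\Lambda\|(\|G\|+1)$ and, for $y=(z,\xi)$,
\[
\|y\|_*^2=\|y\|^2-c_1\langle\mathcal Qz,z\rangle+c_2\|u\|_{L^2}^2 .
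\]
For large $c_2$ this is an equivalent Hilbert norm, because $\|u_x\|_{L^2}\le\epsilon\|u_{xx}\|_{L^2}+C_\epsilon\|u\|_{L^2}$ for every $\epsilon>0$. From \eqref{eq:en}, \eqref{eq:mu} and $q=Ga+\xi$ we get
\[
\re\langle\mathcal Ay,y\rangle_*\le-|a|^2+C|a|\|y\|+C\|y\|^2\le C'\|y\|_*^2 .
\]
By \eqref{eq:ends} and Lemma~\ref{le:spec}, $s-\mathcal A$ is onto for all large real $s$. The Lumer--Phillips theorem \cite{engel} applies to $\mathcal A-C'$.
\end{proof}

We can now state the main result.

\begin{theo}\label{th:main}
A coupled plant \eqref{eq:plant} is stabilizable by a law \eqref{eq:law} if and only if
\[
\det F>0\qquad\text{or}\qquad\gamma(\Lambda)>0 .
\]
If $\det F>0$, the gains can be chosen independently of $\Lambda$. If $\det F<0$ and $\gamma(\Lambda)=0$, then for all gains $\mathcal A$ has an eigenvalue with positive real part; this last assertion also holds for uncoupled plants.
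\end{theo}

The proof needs an obstruction, a stability test and an algebraic construction. The obstruction combines information from zero frequency and from high frequencies.

\begin{lemma}\label{le:obstr}
(i) If $\det G\det F<0$, then $\mathcal A$ has a positive real eigenvalue.

(ii) If $\gamma(\Lambda)<\infty$, there are $\tau_k\to+\infty$ and a real diagonal matrix $\Delta$ with $\|\Delta\|=\gamma(\Lambda)$ with the following property. For each eigenvalue $\zeta$ of $2G\Lambda+i\Delta$, the operator $\mathcal A$ has eigenvalues $i\tau_k-\zeta+o(1)$ as $k\to\infty$.
\end{lemma}

\begin{proof}
In case (i), $\det R<0$, so $\chi$ has a positive zero by \eqref{eq:ends}.

For (ii), take $\tau_k$ realizing the lower limit in \eqref{eq:gamma}. After passing to a subsequence, $\Delta_k=\diag(\tau_k-\omega_j(i\tau_k))$ converges to some $\Delta$ with $\|\Delta\|=\gamma(\Lambda)$. The gaps of $\Sigma_j$ tend to infinity. Hence, for $\sigma$ in a fixed disc and large $k$, we have $\omega_j(i\tau_k+\sigma)=\omega_j(i\tau_k)$. By Lemma~\ref{le:Y},
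\[
\frac1{i\tau_k}\Phi(i\tau_k+\sigma)(\sigma+i\Delta_k)\longrightarrow\sigma+i\Delta+2G\Lambda
\]
uniformly on the disc. The determinant of the left side is holomorphic there, and its zeros are zeros of $\chi(i\tau_k+\sigma)$. The assertion follows from Hurwitz's theorem and Lemma~\ref{le:spec}.
\end{proof}

For the stability test, put
\[
W(s)=Y(s)^{-1},\qquad H(s)=G+(s+R)^{-1}E .
\]
The matrix $W(s)$ is diagonal, and its diagonal entries $W_j(s)$ have positive real part when $\re s>0$.

\begin{lemma}\label{le:test}
Let $0\le\delta\le1/(4C_0)$. Assume that $R-\delta I$ is positive stable and that
\begin{equation}\label{eq:test}
\inf\big\{\smin\big(W(s)+H(s)\big):\ \re s>-\delta,\ \re s\neq0\big\}>0 .
\end{equation}
Then $\delta(K,D)>\delta$.
\end{lemma}

\begin{proof}
Let $s$ be as in \eqref{eq:test}; all constants below are independent of $s$. The matrices $(s+R)^{-1}$ and $H(s)$ are uniformly bounded. Since $\Phi=(s+R)(W+H)Y$, the point $s$ is in the resolvent set. Let $(s-\mathcal A)(z,\xi)=(f,h)$.

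Consider the auxiliary problem $(s-\mathcal L)z^0=f$, $q^0=a^0$. By \eqref{eq:en}, any solution satisfies $|a^0|^2\le\|f\|\|z^0\|+\delta\|z^0\|^2$. Inserting this in \eqref{eq:obs} and using $2C_0\delta\le1/2$, we find
\[
\|z^0\|+|a^0|\le C\|f\| .
\]
The case $f=0$ shows that $I+Y(s)$ is invertible, so $z^0$ exists by Lemma~\ref{le:spec}.

Now $z-z^0\in\ker(s-\mathcal L)$, whence $q-a^0=-W(a-a^0)$. Also $\xi=(s+R)^{-1}(Ea+h)$ and $q=Ha+(s+R)^{-1}h$. Therefore
\[
(W+H)(a-a^0)=(I-H)a^0-(s+R)^{-1}h .
\]
It follows that $a$, $q$ and $\xi$, and then $z$ by \eqref{eq:obs}, are bounded by $C(\|f\|+|h|)$.

The resolvent norm blows up near the spectrum, so this bound extends to the whole half-plane $\re s>-\delta$. By the Gearhart--Pr\"uss theorem \cite[Theorem V.1.11]{engel}, a semigroup on a Hilbert space is exponentially stable if the resolvent of its generator exists and is uniformly bounded on the open right half-plane. We apply it to $\mathcal A+\delta$.
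\end{proof}

When $\det F<0$, Lemma~\ref{le:obstr}(i) forces $\det G<0$, so $G$ cannot dissipate energy in every direction. We shall make it dissipative on every proper subset of the beams.

\begin{lemma}\label{le:alg}
Let $N$ be real, invertible and not diagonal. There are a real matrix $G_0$ and a diagonal matrix $P\succ0$ such that $G_0N$ is positive stable and every proper principal submatrix of $\He(PG_0)$ is positive definite. If $\det N>0$, one can also achieve $\He(PG_0)\succ0$.
\end{lemma}

\begin{proof}
After permuting coordinates, we may assume $N_{n1}\neq0$. We first construct an upper triangular $U$ with unit diagonal such that the leading principal minors of $UN$ of orders $1,\dots,n-1$ are positive. This is done by adding later rows to row $k$, for $k=1,\dots,n-1$ in turn.

Let $\mu_k$ be the minor of the current matrix with rows $1,\dots,k-1,n$ and columns $1,\dots,k$. Suppose $\mu_k\neq0$, as is the case for $k=1$. Truncated to their first $k+1$ entries, the rows $1,\dots,k-1,n$ span a hyperplane of $\mathbb R^{k+1}$. The matrix is invertible, so one of the truncated rows $k,\dots,n-1$ lies outside this hyperplane. Adding that row to row $k$ if necessary, we get $\mu_{k+1}\neq0$. Next, add $t$ times row $n$ to row $k$. This preserves $\mu_{k+1}$ and changes the $k$-th leading minor by $t\mu_k$, so that minor can be made positive. The earlier leading minors are unaffected, and the induction is complete.

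Write the first $n-1$ rows of $U$ as $U'[\,I\ \ b\,]$, with $U'$ upper triangular with unit diagonal. After a small perturbation, no entry of $b\in\mathbb R^{n-1}$ vanishes. Let $P'=\diag(1,t,\dots,t^{n-2})$ with $t$ large. Then $P'^{1/2}U'P'^{-1/2}$ is close to $I$, so $\He(P'U')\succ0$. Define
\[
\Gamma_\tau=\begin{bmatrix}I&0\\ b^T&1\end{bmatrix}\begin{bmatrix}P'U'&0\\0&\tau\end{bmatrix}\begin{bmatrix}I&b\\0&1\end{bmatrix}.
\]
The matrix $\He(\Gamma_0)$ is positive semidefinite, and its kernel is spanned by $(-b,1)$, which has no zero entry. Hence the proper principal submatrices of $\He(\Gamma_\tau)$ are positive definite for small $|\tau|$. Moreover $\He(\Gamma_\tau)\succ0$ if $\tau>0$.

Fix a small $\tau\ne0$ with the sign of $\det N$. The first $n-1$ rows of $\Gamma_\tau$ are $P'U'[\,I\ \ b\,]$, and $\det\Gamma_\tau=\tau\det P'$. Thus all leading principal minors of $\Gamma_\tau N$ are positive. By the Fisher--Fuller theorem \cite{fisher,ballantine}, a real matrix with this property acquires positive simple eigenvalues after left multiplication by a suitable diagonal $\Theta\succ0$. Take $G_0=\Theta\Gamma_\tau$ and $P=\Theta^{-1}$.
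\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Case $\det F<0$, $\gamma(\Lambda)=0$.} If $\det G>0$, Lemma~\ref{le:obstr}(i) applies. If $\det G<0$, the real matrix $2G\Lambda$ has a negative eigenvalue, and Lemma~\ref{le:obstr}(ii) applies with $\Delta=0$. Either way, $\mathcal A$ has an eigenvalue with positive real part.

In the remaining cases, let $G_0$ and $P$ be given by Lemma~\ref{le:alg}.

\emph{Case $\det F>0$.} Take $G=G_0$ and $E=0$. For $\re s>0$ and $\psi\in\mathbb C^n$,
\[
\re\psi^*P\big(W(s)+G_0\big)\psi\geq\re\psi^*PG_0\psi\geq c|\psi|^2 .
\]
Lemma~\ref{le:test} applies with $\delta=0$, whatever $\Lambda$ is.

\emph{Case $\det F<0$, $\gamma(\Lambda)>0$.} We first show that there are $L,c_0>0$ such that
\begin{equation}\label{eq:key}
\smin(X+G_0)\geq c_0\quad\text{if } X=\diag(X_j),\quad \min_j\re X_j\geq0,\quad \max_j|X_j|\geq L .
\end{equation}
Let $|X_j|\geq L$, $g=(X+G_0)\psi$ and $\psi'=\psi-\psi_je_j$, where $e_j$ is the $j$-th coordinate vector. By Lemma~\ref{le:alg},
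\[
\re\psi'^*Pg\geq c|\psi'|^2-C|\psi'||\psi_j|,
\]
so $|\psi|\le C(|g|+|\psi_j|)$. The $j$-th component of $g$ gives $L|\psi_j|\le|g|+\|G_0\||\psi|$. For large $L$, these two estimates prove \eqref{eq:key}.

We use the gains \eqref{eq:gains} with
\begin{equation}\label{eq:design}
G=\epsilon G_0,\qquad E=\kappa e_1e_1^T,
\end{equation}
choosing first $\kappa\geq0$ and then $\epsilon>0$. The term $E$ serves to detune the finitely many frequencies that all beams may share. The matrix $R=\epsilon R_0$, with $R_0=G_0N$, is positive stable. Put $r=\frac12\min_j\omega_{j,1}$. There are $C_1,C_2$, independent of $\epsilon$ and $\kappa$, such that
\[
\|(s+R)^{-1}\|\le C_1/|s|\quad(\re s>0),\qquad \|Y(s)\|\le C_2|s|\quad(|s|\le r).
\]
Fix $\kappa$ so small that $2C_1C_2\kappa\le1$ and $2C_1\|R_0\|\kappa\le c_0r^2$, and different from the countably many finite values of $-i\omega W_1(i\omega)$ with $\omega\in\Sigma_2$. If $\Sigma_1\cap\Sigma_2=\emptyset$, the choice $\kappa=0$ is allowed.

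For $\re s>0$ and $|s|\le r$, we have
\[
\smin(W+H)\geq\frac1{C_2|s|}-\frac{C_1\kappa}{|s|}-\epsilon\|G_0\|\geq\frac1{2C_2r}-\epsilon\|G_0\|,
\]
which is positive for small $\epsilon$.

For $\re s>0$ and $|s|\geq r$, put $\widetilde W=W+E/s$. This matrix is diagonal, with diagonal entries of positive real part. We claim that $m_0=\inf\|\widetilde W(s)\|$ is positive, the infimum being taken over this region. Otherwise $\widetilde W(s_k)\to0$ along some sequence. If $|s_k|\to\infty$, then $W(s_k)\to0$, and Lemma~\ref{le:Y} gives $\dist(s_k,i\Sigma_j)\to0$ for all $j$. This contradicts $\gamma(\Lambda)>0$. If instead a subsequence converges, then $W_2(s_k)\to0$ forces its limit to be $i\omega$ with $\omega\in\Sigma_2$. The first entry then gives $\kappa=-i\omega W_1(i\omega)$, which was excluded. So $m_0>0$.

Finally, write
\[
W+H=\epsilon\big(\widetilde W/\epsilon+G_0\big)-\epsilon R_0(s+R)^{-1}E/s .
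\]
If $\epsilon\le m_0/L$, then \eqref{eq:key} and the choice of $\kappa$ give $\smin(W+H)\geq\epsilon c_0/2$ in this region. Thus Lemma~\ref{le:test} applies with $\delta=0$ for all sufficiently small $\epsilon>0$.
\end{proof}

\begin{rmk}[\it Reach of the matrix inequality]\label{rk:lmi}
In our variables, the inequality of \cite{CF} says that
\[
a^TP(Ga+\xi)+\xi^TF^TSF(R\xi-Ea)
\]
is positive definite in $(a,\xi)$ for some diagonal $P,S\succ0$. Setting $\xi=0$ and then $a=0$ gives $\det G>0$ and $\det R>0$, hence $\det F>0$. This does not use that $S$ is diagonal. Conversely, for a coupled plant with $\det F>0$, take $G=G_0$ and $E=0$, and let $F^TSF$ be a large multiple of a Lyapunov matrix of $-R$. The form is then positive definite. So, with $S$ allowed to be a full matrix, the inequality is feasible for a coupled plant exactly when $\det F>0$.
\end{rmk}

The coupling hypothesis in Theorem~\ref{th:main} cannot be dropped. The next result gives, for every even $n$ and every $\Lambda$, uncoupled plants with $\det F>0$ that are not stabilizable. Its proof uses the Hermite--Biehler comparison of $|\chi(s)|$ with $|\chi(-s)|$.

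\begin{prop}\label{pr:unc}
If $F=-s_0MY(s_0)$ for some $s_0>0$, the plant is not stabilizable.
\end{prop}

\begin{proof}
We have $D\Phi(s)=\big(F+sMY(s)\big)+\big(sD+KY(s)\big)$. The first bracket vanishes at $\pm s_0$ and the second is odd, so $|\chi(s_0)|=|\chi(-s_0)|$. On the other hand, $\chi$ is nonconstant and of order less than one. Hadamard's theorem gives $\chi(s)=\chi(0)\prod_k(1-s/s_k)$, with at least one factor. If the closed loop were exponentially stable, every $s_k$ would have negative real part by Lemma~\ref{le:spec}. This would imply $|\chi(s_0)|>|\chi(-s_0)|$.
\end{proof}

\section{Limits on robustness and decay rate}\label{sec:limits}

Let us examine the plants with $\det F<0$, none of which is covered by the matrix inequality. We regard $\Lambda$ as a point of $(0,\infty)^n$.

\begin{coro}\label{co:size}
Fix $M$ and $F$ with $\det F<0$ and $M^{-1}F$ not diagonal. Let $\mathcal S$ be the set of $\Lambda$ for which the plant is stabilizable.
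\begin{itemize}
\item[(a)] If $n\geq3$, then $\mathcal S$ has full Lebesgue measure. If $n=2$, it has measure zero and Hausdorff dimension two.
\item[(b)] $\mathcal S$ has empty interior. Any sufficient condition for exponential stability consisting of finitely many polynomial equations and scalar or matrix inequalities in $\Lambda$, the gains and auxiliary variables is feasible only for a null set of $\Lambda$.
\item[(c)] For any fixed gains, the set of $\Lambda$ giving exponential stability is nowhere dense. If $n\geq3$, it has positive measure for some gains.
\end{itemize}
\end{coro}

\begin{proof}
(a) Let $(\alpha_2,\dots,\alpha_n)$ range over a bounded box. For given $p_1$, the inequalities $p_1|\alpha_jp_1-p_j|\le1$ have an integer solution $(p_2,\dots,p_n)$ on a set of measure $O(p_1^{-(n-1)})$. For $n\geq3$ this is summable, so \eqref{eq:dioph} holds only on a null set by the Borel--Cantelli lemma.

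For $n=2$, let $\mathcal R$ be the Borel set of $\alpha=\alpha_2>0$ for which \eqref{eq:dioph} holds. It is invariant under multiplication by quotients of odd positive integers. These form a dense subgroup of $(0,\infty)$, so $\mathcal R$ is null or of full measure by the Lebesgue density theorem.

Recall that $\alpha$ is \emph{badly approximable} if $\inf p_1|\alpha p_1-p_2|>0$ over all positive integers $p_1,p_2$. By the theorems of Khinchin and Jarn\'ik, these numbers form a null set of Hausdorff dimension one \cite{bugeaud}. They lie outside $\mathcal R$, which gives the assertion on the dimension. Any other irrational $\alpha$ has a sequence of coprime pairs with $p_1|\alpha p_1-p_2|\to0$. Along a subsequence, one of $(p_1,p_2)$, $(p_1,p_1+p_2)$, $(p_1+p_2,p_2)$ consists of odd numbers. Accordingly, one of
\begin{equation}\label{eq:three}
\alpha,\qquad\alpha+1,\qquad\alpha/(\alpha+1)
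\end{equation}
belongs to $\mathcal R$. Hence $\mathcal R$ is not null, and so it has full measure.

(b) If every $\alpha_j$ is a quotient of odd integers, then $\Lambda$ is resonant. Such $\Lambda$ are dense. By the Tarski--Seidenberg theorem \cite{bcr}, the set of $\Lambda$ for which a condition of the stated kind is feasible is semialgebraic. It is contained in $\mathcal S$, and a semialgebraic set with empty interior is null.

(c) At each resonant $\Lambda$, Theorem~\ref{th:main} and Lemma~\ref{le:spec} give a zero of $\det\Phi$ in the open right half-plane. By Hurwitz's theorem, such a zero persists for nearby $\Lambda$. So the closed loop is unstable on an open dense set. If $n\geq3$, almost every $\Lambda$ has $\gamma(\Lambda)>0$ and $\Sigma_1\cap\Sigma_2=\emptyset$. It is then stabilized by \eqref{eq:design} with $\kappa=0$ and $\epsilon=1/k$ for some integer $k$. Since $G_0$ does not depend on $\Lambda$, one of these countably many pairs of gains works on a set of positive measure.
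\end{proof}

For two beams, $\gamma(\Lambda)=\frac12\liminf_{l,m\to+\infty}|\omega_{1,m}-\omega_{2,l}|$. This number also bounds the attainable performance.

\begin{theo}\label{th:rate}
Let $n=2$ and $\det F<0$. Then all gains satisfy
\[
\delta(K,D)\le\gamma(\Lambda).
\]
Conversely, for every $\varrho\in(0,1)$ there is a coupled plant with $n=2$, $\det F<0$ and $0<\gamma(\Lambda)<\infty$ for which some gains give $\delta(K,D)>(1-\varrho)\gamma(\Lambda)$.
\end{theo}

\begin{proof}
\emph{The bound.} We may assume $\gamma=\gamma(\Lambda)<\infty$ and, by Lemma~\ref{le:obstr}(i), $\det G<0$. Let $\Delta$ be as in Lemma~\ref{le:obstr}(ii), and put $d=\Delta_{22}-\Delta_{11}$, so that $|d|\le2\gamma$. The eigenvalues $\zeta_1,\zeta_2$ of $2G\Lambda+i\diag(0,d)$ have the same real parts as those of $2G\Lambda+i\Delta$. They satisfy $\re(\zeta_1\zeta_2)=\det(2G\Lambda)<0$ and $\im\zeta_1+\im\zeta_2=d$. Hence
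\[
\re\zeta_1\re\zeta_2<\im\zeta_1\im\zeta_2\le d^2/4\le\gamma^2 .
\]
Thus some $\re\zeta_j$ is less than $\gamma$, and Lemma~\ref{le:obstr}(ii) gives $\delta(K,D)\le\re\zeta_j$.

\emph{Choice of the stiffnesses.} For an integer $\nu\geq1$, let
\[
\Lambda_\nu=\diag\big(1,(1+1/\nu)^2\big),\qquad \gamma_\nu=\frac{\pi^2}{8\nu}.
\]
For $l,m\geq1$, put $p_1=2m-1$ and $p_2=2l-1$. By \eqref{eq:beta}, uniformly in $\nu$,
\begin{equation}\label{eq:pell}
\omega_{2,l}-\omega_{1,m}=2\gamma_\nu\big[(\nu+1)p_2^2-\nu p_1^2\big]+O\big(e^{-\min(l,m)}\big).
\end{equation}
The bracket is an odd integer. It equals $1$ at $(1,1)$, and it is invariant under the map
\[
(p_1,p_2)\mapsto\big((2\nu+1)p_1+2(\nu+1)p_2,\ 2\nu p_1+(2\nu+1)p_2\big),
\]
which preserves parity. So it equals $1$ infinitely often, and $\gamma(\Lambda_\nu)=\gamma_\nu$.

We also need
\begin{equation}\label{eq:gap}
\dist(\Sigma_1,\Sigma_2)\geq(2-o(1))\gamma_\nu\qquad(\nu\to\infty).
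\end{equation}
Only frequencies of the same sign matter. If $l=m$, the difference in \eqref{eq:pell} is $\beta_m^2/\nu>2\gamma_\nu$. If $l>m$, it exceeds an absolute positive constant. If $l<m$, its modulus is at least $c(l+m)-Cl^2/\nu$. For large $\nu$, it can therefore be smaller than $2\gamma_\nu$ only if $l\geq c\nu$, and then the error in \eqref{eq:pell} is $o(\gamma_\nu)$. This proves \eqref{eq:gap}.

\emph{Choice of the coupling and the gains.} Fix $\theta>1$ with $\theta^2<1+\varrho^2$, and take $\Lambda=\Lambda_\nu$, $M=I$, $E=0$ and
\[
F=\frac2{\theta-1}\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad
G=\frac{\gamma_\nu}2\begin{bmatrix}1&\theta\\ \theta&1\end{bmatrix}.
\]
The matrix $R=GF$ is symmetric with smallest eigenvalue $\gamma_\nu$. The constant $C_0$ can be taken independent of $\nu$. By Lemma~\ref{le:test}, it remains to check \eqref{eq:test} with $\delta=(1-\varrho)\gamma_\nu$ for large $\nu$. Write
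\[
W(s)+G=\frac{\gamma_\nu}2Z,\qquad Z=\begin{bmatrix}X_1&\theta\\ \theta&X_2\end{bmatrix},\qquad X_j=1+\frac{2W_j(s)}{\gamma_\nu}.
\]
Suppose that \eqref{eq:test} fails for infinitely many $\nu$. Then there are points $s=s_\nu$ with $\re s>-(1-\varrho)\gamma_\nu$ and $\smin(Z)\to0$. Along a subsequence, each $X_j$ converges in $\mathbb C\cup\{\infty\}$.

If the limit of $X_j$ is finite, then $W_j(s)=O(\gamma_\nu)$. Since $\lambda_j\to1$, Lemma~\ref{le:Y} gives
\[
s-i\omega_j(s)=\frac{2\lambda_jW_j}{1-r_jW_j}=2W_j+o(\gamma_\nu),
\qquad X_j=1+\frac{s-i\omega_j(s)}{\gamma_\nu}+o(1).
\]
In particular, a finite limit has real part at least $\varrho$. If either limit were infinite, the matrix
\[
Z^{-1}=\frac1{X_1X_2-\theta^2}\begin{bmatrix}X_2&-\theta\\-\theta&X_1\end{bmatrix}
\]
would thus stay bounded. So both limits are finite, and their product is $\theta^2$. They have the same real part, which is at least $\varrho$, and by \eqref{eq:gap} their imaginary parts differ by at least $2$. As their product is real, they are complex conjugates. This gives $\theta^2\geq\varrho^2+1$, a contradiction.
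\end{proof}

\section{Examples}\label{sec:examples}

Let us consider two beams, with the shear force of each acting on the tip mass of the other:
\[
M=I,\qquad F=\begin{bmatrix}0&1\\1&0\end{bmatrix}.
\]
By Remark~\ref{rk:lmi}, the inequality of \cite{CF} is infeasible for all gains. Four choices of the stiffnesses show the possible behaviours.

\smallskip
a) $\Lambda=\diag(1,16)$. For odd $p_1,p_2$ we have $|p_1^2-4p_2^2|\geq p_1+2p_2$, so $\gamma(\Lambda)=\infty$. Also $\Sigma_1\cap\Sigma_2=\emptyset$, because $|\beta_m-\frac\pi2(2m-1)|<0.31$ for all $m$, which excludes $\beta_m=2\beta_l$. The conclusion of Lemma~\ref{le:alg} holds with $P=I$ and $G_0=I+2F$. Hence the gains
\[
K=\epsilon\begin{bmatrix}2&1\\1&2\end{bmatrix},\qquad D=\frac1{3\epsilon}\begin{bmatrix}-1&2\\2&-1\end{bmatrix}
\]
are exponentially stabilizing for all sufficiently small $\epsilon>0$.

\smallskip
b) $\Lambda=\diag(1,4)$. This is the case $\nu=1$ of \eqref{eq:pell}. The plant is stabilizable, but no gains give a decay rate above $\pi^2/8$.

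\smallskip
c) $\Lambda=\diag(1,81)$. Here $\alpha_2=1/3$, so $\Lambda$ is resonant. Every choice of gains leaves an exponentially growing solution.

\smallskip
d) $\Lambda=\diag(2,1)$. The plant is stabilizable if and only if $p_1|2^{1/4}p_1-p_2|$ is bounded away from zero over odd positive integers. We cannot decide whether this holds. By the proof of Corollary~\ref{co:size}, an irrational $\alpha>0$ is badly approximable exactly when the three plants with $\alpha_2$ given by \eqref{eq:three} are all stabilizable. A procedure deciding stabilizability for two beams with algebraic stiffnesses would therefore decide, for any real algebraic number, Khinchin's question of whether its partial quotients are bounded.

\section{Conclusions}\label{sec:concl}

For coupled plants, the existence of stabilizing velocity and shear-rate gains of the form \eqref{eq:law} has been reduced to the sign of $\det F$ and a Diophantine condition on the stiffnesses. The matrix inequality of \cite{CF}, with a full weight $S$, covers all coupled plants with $\det F>0$. When $\det F<0$, stabilization is never robust with respect to $\Lambda$, and for two beams the decay rate is at most $\gamma(\Lambda)$.

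A negative determinant is allowed by the model of \cite{CF}, but it does not occur in the standard mechanical case, where $F$ is a positive diagonal matrix of bending stiffnesses. The limitation belongs to the control law. Adding a static term $Ju_{xxx}(1,t)$ to \eqref{eq:law} replaces $F$ by $F+J$, and a matrix $J$ of rank one can reverse the sign of a column of $F$. By Theorem~\ref{th:main}, this one extra term makes every coupled plant stabilizable.

Two cases are not settled here: the full classification of uncoupled plants, where Proposition~\ref{pr:unc} gives a second obstruction, and laws with a singular shear-rate gain.

\begin{thebibliography}{99}

\bibitem{ammari} K. Ammari and M. Tucsnak. Stabilization of Bernoulli--Euler beams by means of a pointwise feedback force. \emph{SIAM J. Control Optim.}, 39:1160--1181, 2000.

\bibitem{augner} B. Augner. Uniform exponential stabilisation of serially connected inhomogeneous Euler--Bernoulli beams. \emph{ESAIM Control Optim. Calc. Var.}, 26:110, 2020.

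\bibitem{avdonin} S. A. Avdonin and W. Moran. Simultaneous control problems for systems of elastic strings and beams. \emph{Systems Control Lett.}, 44:147--155, 2001.

\bibitem{ballantine} C. S. Ballantine. Stabilization by a diagonal matrix. \emph{Proc. Amer. Math. Soc.}, 25:728--734, 1970.

\bibitem{bcr} J. Bochnak, M. Coste and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{bugeaud} Y. Bugeaud. \emph{Approximation by Algebraic Numbers}. Cambridge University Press, 2004.

\bibitem{chen} G. Chen, M. C. Delfour, A. M. Krall and G. Payre. Modeling, stabilization and control of serially connected beams. \emph{SIAM J. Control Optim.}, 25:526--546, 1987.

\bibitem{conrad} F. Conrad and \"O. Morg\"ul. On the stabilization of a flexible beam with a tip mass. \emph{SIAM J. Control Optim.}, 36:1962--1986, 1998.

\bibitem{CF} A. Cristofaro and F. Ferrante. Boundary stabilization of systems of high order PDEs arising from flexible robotics. arXiv:2001.05742, 2020.

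\bibitem{engel} K.-J. Engel and R. Nagel. \emph{One-Parameter Semigroups for Linear Evolution Equations}. Springer, 2000.

\bibitem{fisher} M. E. Fisher and A. T. Fuller. On the stabilization of matrices and the convergence of linear iterative processes. \emph{Proc. Cambridge Philos. Soc.}, 54:417--425, 1958.

\bibitem{fkirine} M. Fkirine and L. Paunonen. Dynamic stabilisation of boundary control systems. arXiv:2605.28189, 2026.

\bibitem{guo} B.-Z. Guo. Riesz basis approach to the stabilization of a flexible beam with a tip mass. \emph{SIAM J. Control Optim.}, 39:1736--1747, 2001.

\bibitem{hale} J. K. Hale and S. M. Verduyn Lunel. \emph{Introduction to Functional Differential Equations}. Springer, 1993.

\bibitem{littman} W. Littman and L. Markus. Stabilization of a hybrid system of elasticity by feedback boundary damping. \emph{Ann. Mat. Pura Appl.}, 152:281--330, 1988.

\bibitem{michiels} W. Michiels, T. Vyhl\'idal, H. Huijberts and H. Nijmeijer. Stabilizability and stability robustness of state derivative feedback controllers. \emph{SIAM J. Control Optim.}, 47:3100--3117, 2009.

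\bibitem{rao} B. Rao. Uniform stabilization of a hybrid system of elasticity. \emph{SIAM J. Control Optim.}, 33:440--454, 1995.

\bibitem{zhou} J. Zhou. Meromorphic lifting and sharp resolvent growth for a boundary-damped Euler--Bernoulli beam with a tip body. arXiv:2612.03831, 2026.

\end{thebibliography}

\end{document}
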